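\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Eeq}{\mathcal{E}_{\mathrm{eq}}}
\newcommand{\Einv}{\mathcal{E}_{\mathrm{inv}}}

\title{Convergence of Graph Convolutional Networks on Arbitrary Latent Position Graphs: the Harmonic Mean Degree Sets the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the distance between a Graph Convolutional Network (GCN) on a latent position random graph and its continuous counterpart, with no assumption on the latent space, the kernel, the degrees or the sparsity. If $\delta$ is the expected degree of a random node, the node-level error is at most $(\EE\min(1,\delta^{-1}))^{1/2}$ and the graph-level error is at most $\EE\min(1,\delta^{-1/2})$, up to explicit factors that involve only the weights and the size of the input. Both rates are minimax optimal for every degree profile outside the nearly dense regime, and they extend to trained networks. When the degrees are bounded below, we add a sub-Gaussian deviation term with optimal dependence on the model. This contains the convergence theorem of Keriven, Bietti and Vaiter. Finally, we give a necessary and sufficient condition for GCNs to converge along an arbitrary sequence of models.
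\end{abstract}

\section{Introduction}

A Graph Convolutional Network (GCN \cite{DBV,KW}) can be run on graphs of any size with the same weights. To explain why its predictions are consistent from one large graph to another, Keriven, Bietti and Vaiter \cite{KBV} compared it with a \emph{continuous} GCN that acts on the random model generating the graphs. In this model each of the $n$ nodes has a latent variable, and two nodes are linked with probability $\alpha_nW(x_i,x_j)$. Their main theorem bounds the error by $O(n^{-1/2}+(n\alpha_n)^{-1/2})$. It assumes a latent space of finite dimension, a piecewise Lipschitz kernel $W\le c_{\max}$, a degree function bounded below by $c_{\min}>0$, and $n\alpha_n\gtrsim c_{\max}c_{\min}^{-2}\log n$.

The most restrictive of these hypotheses concerns $c_{\min}$. The constants contain $c_{\max}/c_{\min}^2$, as well as a factor $(2c_{\max}/c_{\min})^k$ for each layer with filters of order $k$. The bound therefore deteriorates quickly in the presence of hubs, peripheral nodes, small communities or a shrinking bandwidth. There is a real difficulty behind this. The normalized Laplacian amplifies a signal that travels from low-degree nodes to high-degree nodes, so the hidden layers of a continuous GCN can be unbounded. One has to rule out that further layers carry this large signal back to nodes with few neighbors, where it is poorly estimated.

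\paragraph{Outline and contributions.}
Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:conv} we prove a convergence theorem that holds for \emph{every} model and every $n\ge2$. The model enters only through the law of the expected degree. In particular, the mean square error at the nodes is at most a constant over the harmonic mean of the degrees (truncated below at one), whatever their minimum or maximum. Pooled outputs obey a second rate, which can be polynomially faster. We also obtain sub-Gaussian deviations, and a version that is uniform over the weights. In Section~\ref{sec:opt} we give matching lower bounds and characterize exactly the sequences of models along which GCNs converge.

\paragraph{Related work on convergence of GCNs.}
Graphon limits of neural networks were introduced independently in \cite{RCR}. The analysis of \cite{KBV} has since been extended to square-integrable inputs \cite{KV}, to general aggregations on weighted graphs \cite{CKTV}, and to graph neural differential equations \cite{YWT}. The recent account \cite{KVi} still lists $(n\alpha_n)^{-1/2}$, for $\alpha_n\gtrsim\log n/n$, as the rate for GCNs with random edges. For mean aggregation, bounds that are uniform over networks appear in \cite{MLLK,MKL}; they require a regular kernel and a minimum degree, and depend on the latent dimension. Arbitrary dense graphons are treated in \cite{Levie}, at slow rates and with sums normalized by $n$ instead of the degrees. We know of no earlier rate for deep degree-normalized networks that is valid for all kernels.

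\paragraph{Related work on the tools.}
The normalized Laplacian of a sparse graph does not concentrate in operator norm \cite{LLV}, so we only test it on deterministic functions. That this suffices for qualitative convergence was noted in \cite{KV}, and our layer-by-layer recursion is a pointwise version of the one in \cite{KBV}. For a single average over a neighborhood, a variance inversely proportional to the expected degree was obtained in \cite{GKBD}. Our key estimate (Lemma~\ref{lem:tame}) adapts the classical fact that stochastic operators respect relative majorization \cite{RSS}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a vector-valued function, $\|g\|_\infty=\sup|g|$ and $\|g\|_2^2=\int|g|^2dP$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants. We set $N=n-1$ and use the convention $1/0=0$. A graph has adjacency matrix $A$, degrees $D_i=\sum_ja_{ij}$ and normalized Laplacian $L=(a_{ij}/\sqrt{D_iD_j})_{ij}$.

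\paragraph{Graph Convolutional Networks.}
We use the architecture of \cite{KBV}, in matrix form. From $Z^{(0)}=Z\in\RR^{n\times d_0}$, a GCN with $M$ layers computes
\[
Z^{(\ell+1)}=\rho\Big(\sum_{k\ge0}L^kZ^{(\ell)}B_k^{(\ell)\top}+1_nb^{(\ell)\top}\Big),\qquad \Phi_A(Z)=Z^{(M)}\theta+1_nb^\top ,
\]
where $B_k^{(\ell)}\in\RR^{d_{\ell+1}\times d_\ell}$. The activation $\rho$ acts entrywise, is $1$-Lipschitz and vanishes at $0$. We call $\Phi_A(Z)$ the equivariant output, and the average $\bar\Phi_A(Z)$ of its rows the invariant output. We only require the finiteness of
\[
H_\ell=\sum\nolimits_k\|B_k^{(\ell)}\|\qquad\text{and}\qquad H'_\ell=\sum\nolimits_kk\|B_k^{(\ell)}\|.
\]

\paragraph{Random graphs.}
A \emph{model} consists of any probability space $(\Xx,P)$, a measurable symmetric kernel $W:\Xx^2\to[0,1]$, a factor $\alpha_n\in(0,1]$ and a bounded measurable signal $f:\Xx\to\RR^{d_0}$. All of these may depend on $n$. The latent variables $X=(x_1,\dots,x_n)$ are i.i.d.\ with law $P$, and the $i$th row of $Z$ is $f(x_i)$. Given $X$, the entries $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $p_{ij}=\alpha_nW(x_i,x_j)$, and $a_{ii}=0$. The degree function and the \emph{expected degree} are
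\[
d(x)=\int W(x,y)\,dP(y),\qquad \delta(x)=N\alpha_nd(x).
\]
With $\varphi(s)=1/\max(1,s)$, our two rates are
\[
\eps_2=\Big(\int\varphi(\delta)\,dP\Big)^{1/2},\qquad \eps_1=\int\varphi(\delta)^{1/2}\,dP .
\]
They satisfy $n^{-1/2}\le\eps_1\le\eps_2\le1$, and $\eps_2^{-2}$ is the harmonic mean of $\max(1,\delta)$.

\paragraph{Continuous GCNs.}
Let $\Ll g(x)=\int W(x,y)(d(x)d(y))^{-1/2}g(y)\,dP(y)$. This is a self-adjoint contraction of $L^2(P)$ for every model (Appendix~\ref{app:not}). The continuous GCN starts from $f^{(0)}=f$ and computes
\[
f^{(\ell+1)}=\rho\Big(\sum_{k\ge0}B_k^{(\ell)}\Ll^kf^{(\ell)}+b^{(\ell)}\Big),\qquad \Phi_{W,P}(f)=\theta^\top f^{(M)}+b,
\]
with invariant output $\bar\Phi_{W,P}(f)=\int\Phi_{W,P}(f)\,dP$. We study the same two errors as \cite{KBV}:
\[
\Eeq=\Big(\frac1n\sum_i|\Phi_A(Z)_i-\Phi_{W,P}(f)(x_i)|^2\Big)^{1/2},\qquad \Einv=|\bar\Phi_A(Z)-\bar\Phi_{W,P}(f)|.
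\]
Finally, put $F_0=\|f\|_\infty$, $F_{\ell+1}=H_\ell F_\ell+|b^{(\ell)}|$, and
\begin{equation}\label{eq:const}
C_1=\|\theta\|\sum_{\ell=0}^{M-1}F_\ell H'_\ell\prod_{s=\ell+1}^{M-1}H_s,\qquad C_2=\|\theta\|F_M .
\end{equation}
These constants do not involve $n$, $\alpha_n$, $P$ or $W$.

\section{Convergence of GCNs on arbitrary models}\label{sec:conv}

The following is our main result.

\begin{theorem}[Convergence at the harmonic mean rate]\label{thm:main}
Consider any GCN, any model and any $n\ge2$.
\begin{enumerate}
\item[(i)] We have
\[
(\EE\,\Eeq^2)^{1/2}\le3C_1\eps_2,\qquad \EE\,\Einv\le4C_1\eps_1+C_2n^{-1/2}.
\]
\item[(ii)] Suppose also that $W\le c_{\max}$ and $d\ge c_{\min}>0$, and let $\kappa=c_{\max}/c_{\min}$. For every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Eeq\le R_n:=C\,C_1\Big(\eps_2+\sqrt{\kappa t/n}\Big),\qquad \Einv\le R_n+C\,C_3\sqrt{t/n},
\]
where $C$ is universal and $C_3=\|\theta^\top f^{(M)}\|_\infty\le\sqrt\kappa\,C_2$.
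\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
In the setting of (ii), $\eps_2\le(N\alpha_nc_{\min})^{-1/2}$. Part (ii) therefore implies \cite[Theorem~1]{KBV}, up to a universal factor, at every failure probability below $1/e$. The factor $c_{\max}c_{\min}^{-2}$ in front of $(n\alpha_n)^{-1/2}$ becomes at most $c_{\min}^{-1/2}$. The factor in front of $\sqrt{t/n}$ in $R_n$, which was at least $\kappa^2$, becomes $\sqrt\kappa$. The powers $(2\kappa)^k$ disappear, as do the conditions on dimension, regularity, sparsity and confidence level. Part (i) dispenses with $c_{\min}$ altogether. Its node-level rate can also be estimated from the observed graph, since $n^{-1}\sum_i(1+D_i)^{-1}$ has mean between $\eps_2^2/2$ and $\eps_2^2$ (Lemma~\ref{lem:bin}).

The proof is in Appendix~\ref{app:main}. An exact identity splits the error of one multiplication by $L$ into terms that each involve a single neighborhood. For a function $g$, these are controlled by integrals such as $\int|g|^2\varphi(\delta)\,dP$. We then show that, although hidden layers may be unbounded, they never put more energy on low-degree nodes than a constant does:
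\[
\int_{\{\delta<r\}}|f^{(\ell)}|^2\,dP\le F_\ell^2\,P(\delta<r)\qquad\text{for all }r>0 .
\]
The faster invariant rate comes from using this inequality a second time, on the sampled graph.

\paragraph{Examples.}
Suppose that $\Xx$ splits into $K$ measurable cells $\Xx_j$, with $\alpha_nW\ge p>0$ on each $\Xx_j^2$. Then $\delta\ge NpP(\Xx_j)$ on $\Xx_j$, so that
\[
\eps_2^2\le K/(Np)\qquad\text{for every }P,
\]
by a computation familiar from nonparametric regression \cite{GKKW}. This covers block models with a growing number of communities of arbitrary sizes. It also covers geometric graphs of radius $h\le1$ on $[0,1]^m$, $m$ fixed, where it gives the rate $(n\alpha_nh^m)^{-1/2}$ for every distribution of the points. The corresponding term in \cite{KBV} is at least of order $h^{-2m}(n\alpha_n)^{-1/2}$, even for uniform points.

The two rates can differ. For $W(x,y)=(xy)^a$ on $[0,1]$ with uniform $P$, $1<a<2$ and $n\alpha_n\to\infty$, we have $\inf d=0$, $\eps_2\asymp(n\alpha_n)^{-1/(2a)}$ and $\eps_1\asymp(n\alpha_n)^{-1/2}$.

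\paragraph{Noisy signals and trained networks.}
Since $\Xx$ is arbitrary, bounded feature noise can be treated as an extra latent coordinate that $W$ ignores. Weights that are fitted on the observed graph call for a uniform bound, which again holds for all models (proof in Appendix~\ref{app:unif}).

\begin{proposition}[Uniformity over the weights]\label{prop:unif}
Fix the activation, the depth $M\ge1$, the widths and a finite filter order, and let $Q\ge1$ be the number of scalar parameters in the hidden layers. Let $\Theta$ be the set of networks defined by given upper bounds on each $\|B_k^{(\ell)}\|$, each $|b^{(\ell)}|$ and $\|\theta\|$, and evaluate \eqref{eq:const} at these bounds. For every model and $n\ge2$,
\[
\Big(\EE\sup_\Theta\Eeq^2\Big)^{1/2}\lesssim\sqrt{Q\log(2M)}\;C_1\eps_2,\qquad 
\EE\sup_\Theta\Einv\lesssim\sqrt{Q\log(2M)}\;(C_1+C_2)\eps_1 .
\]
\end{proposition}

\section{Optimality and an exact criterion for convergence}\label{sec:opt}

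All our lower bounds use the one-layer network $\Phi^0:Z\mapsto|LZ|$ with scalar input. It has $C_1=C_2=1$ when $\|f\|_\infty=1$.

\paragraph{Optimality for each degree profile.}
For a law $\mu$ on $[0,\infty)$, define $\eps_1(\mu)$ and $\eps_2(\mu)$ as above with $\delta\sim\mu$. Since $\varphi$ is nonincreasing, Theorem~\ref{thm:main}(i) holds with these rates on the class of models whose expected degree stochastically dominates $\mu$. They are attained on this class (proof in Appendix~\ref{app:lower}).

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge2$ and let $\mu$ be any law on $[0,N/2]$. There is a model with $\|f\|_\infty=1$ whose expected degree stochastically dominates $\mu$, and on which $\Phi^0$ satisfies
\[
\EE\,\Eeq^2\ge\frac{\eps_2(\mu)^2}{16}-\frac{1+\log_2N}{4N},\qquad \EE\,\Einv\ge\frac{\eps_1(\mu)}{12}-\frac1{\sqrt N}.
\]
\end{theorem}

The subtracted terms are negligible as soon as the median of $\mu$ is $o(n/\log n)$. The deviation term of Theorem~\ref{thm:main}(ii) is also necessary.

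\begin{proposition}[Optimal deviations]\label{prop:dev}
For every $\kappa\ge2$ there is a model with $c_{\max}/c_{\min}=\kappa$, $\|f\|_\infty=1$ and $\eps_2^2\le\kappa/N$, on which $\Phi^0$ satisfies
\[
\PP\Big(\Eeq\ge\tfrac1{12}\sqrt{\kappa t/n}\Big)\ge e^{-t}\qquad\text{whenever }27\le t\le 9n/(4\kappa).
\]
\end{proposition}

\paragraph{When do GCNs converge?}
The condition $\eps_2\to0$ says that $\delta\to\infty$ in probability. It is sufficient for convergence, but a particular sequence of models may converge without it. What matters is whether the nodes of bounded degree influence their neighbors (proof in Appendix~\ref{app:crit}).

\begin{theorem}[Criterion for convergence]\label{thm:crit}
For each $n$, take an arbitrary latent space $(\Xx_n,P_n)$, kernel $W_n$ and factor $\alpha_n$, with operator $\Ll_n$ and expected degree $\delta_n$. As $n\to\infty$, the following are equivalent.
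\begin{enumerate}
\item[(a)] For every fixed GCN, $\sup_{\|f\|_\infty\le1}\EE\,\Eeq^2\to0$.
\item[(b)] The same holds for the single network $\Phi^0$.
\item[(c)] For every $r>0$, $\|\Ll_n\ind_{\{\delta_n<r\}}\|_{L^2(P_n)}\to0$.
\end{enumerate}
\end{theorem}

For instance, take a complete core and a periphery, each of mass $1/2$. If the only other edges join the periphery to the core, with probability $1/N$, then (c) holds although $\eps_2^2\ge1/2$. If these edges are placed inside the periphery instead, then (c) fails. The two models have nearly the same degree law, and an average degree of order $n$.

\section{Conclusion and outlooks}

The convergence of GCNs on latent position graphs needs no regularity, minimum degree or homogeneity. Two negative moments of the expected degree give the optimal rates for each degree profile, and Theorem~\ref{thm:crit} decides convergence for each sequence of models. Several questions remain. Our lower bounds concern the dependence on the model, and we do not claim that the dependence on the weights or on $Q$ is optimal. The exponential bound for the invariant output is stated with $\eps_2$, and we do not know whether $\eps_1$ can replace it. It would also be interesting to turn Theorem~\ref{thm:crit} into a two-sided estimate for each individual model.

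\appendix
\section*{Supplementary material}

Appendix~\ref{app:not} sets up the objects common to all proofs. Appendices~\ref{app:main} to~\ref{app:crit} prove the results in the order in which they were stated. They rely on three lemmas proved in Appendix~\ref{app:tech} and on the standard inequalities (T1)--(T6) of Appendix~\ref{app:third}.

\section{Notations}\label{app:not}

\paragraph{Operators.}
Relations between functions are understood $P$-almost everywhere. The kernel vanishes at almost every pair $(x,y)$ with $d(x)d(y)=0$, so nodes with $\delta(x_i)=0$ are almost surely isolated. Define
\[
Tu(x)=\frac1{d(x)}\int W(x,y)u(y)\,dP(y),\qquad Rh=\delta\,T(h/\delta),
\]
so that $\Ll g=\sqrt\delta\,T(g/\sqrt\delta)$. All three operators preserve nonnegativity. Symmetry of $W$ and Jensen's inequality give
\begin{equation}\label{eq:ops}
\Ll\sqrt\delta=\sqrt\delta,\quad R\delta=\delta,\quad \int Rh\,dP\le\int h\,dP\ \ (h\ge0),\quad |\Ll g|^2\le(\Ll|g|)^2\le R|g|^2 .
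\end{equation}
In particular $\|\Ll g\|_2\le\|g\|_2$. The matrix $L$ is the operator $\Ll$ of the kernel $A$ on $\{1,\dots,n\}$ with the uniform law, so $\|L\|\le1$.

For a matrix $Y$ with $n$ rows, $|Y|\in\RR^n$ is the vector of its row norms, and $\|Y\|_n^2=n^{-1}\sum_i|Y_i|^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Inequalities between vectors are entrywise; for instance $|LY|\le L|Y|$. We write $Sg$ for the matrix with rows $g(x_i)$.

\paragraph{Tame functions.}
We say that $g$ is \emph{$F$-tame} if $|g|\le\sum_{k\ge0}c_k\Ll^k1$ for some $c_k\ge0$ with $\sum_kc_k\le F$, and \emph{tame} if $F=1$. If $g$ is $F$-tame, then so is $\Ll g$, and $\|g\|_2\le F$.

\paragraph{Neighborhoods.}
Given $x_i$, the pairs $(x_j,a_{ij})_{j\ne i}$ are i.i.d. This gives the following fact.
\begin{itemize}
\item[(N)] Given $x_i=x$, the degree $D_i$ is binomial with $N$ trials and mean $\delta(x)$. Given also the set of neighbors of $i$, their latent variables are i.i.d.\ with law $W(x,y)\,dP(y)/d(x)$.
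\end{itemize}

\paragraph{The one-step error.}
For $g\in L^2(P)$ let $e(g)=LSg-S\Ll g$. Put $u=g/\sqrt\delta$, $\delta_i=\delta(x_i)$, and
\[
\zeta_i=(\sqrt{\delta_i}-\sqrt{D_i})\,u(x_i),\qquad \eta_i=\frac1{\sqrt{D_i}}\sum_ja_{ij}u(x_j)-\sqrt{\delta_i}\,Tu(x_i).
\]
At each non-isolated node $j$ we have $g(x_j)=\zeta_j+\sqrt{D_j}\,u(x_j)$. Hence, almost surely,
\begin{equation}\label{eq:split}
e(g)=L\zeta+\eta .
\end{equation}
We will also use
\begin{equation}\label{eq:xi}
\eta_i=\xi_i+(\sqrt{D_i}-\sqrt{\delta_i})\,Tu(x_i),\qquad \xi_i=\frac1{\sqrt{D_i}}\sum_ja_{ij}\big(u(x_j)-Tu(x_i)\big).
\end{equation}

\section{Convergence: proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Reduction to one step}

Since $|f^{(\ell+1)}|\le\sum_k\|B_k^{(\ell)}\|\Ll^k|f^{(\ell)}|+|b^{(\ell)}|$, induction shows that $f^{(\ell)}$ is $F_\ell$-tame. Let $\Delta_\ell=|Z^{(\ell)}-Sf^{(\ell)}|\in\RR^n$, so that $\Delta_0=0$. The identity $L^kSg-S\Ll^kg=\sum_{j<k}L^{k-1-j}e(\Ll^jg)$ and the Lipschitz property of $\rho$ yield
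\[
\Delta_{\ell+1}\le\sum_k\|B_k^{(\ell)}\|\Big(L^k\Delta_\ell+\sum_{j=0}^{k-1}L^{k-1-j}|e(\Ll^jf^{(\ell)})|\Big).
\]
As $L$ has nonnegative entries, we may iterate this inequality. We obtain a countable sum
\begin{equation}\label{eq:unroll}
|\Phi_A(Z)-S\Phi_{W,P}(f)|\le\sum_\nu\pi_\nu L^{m_\nu}|e(g_\nu)|,\qquad \pi_\nu\ge0,\quad\sum_\nu\pi_\nu\le C_1,
\end{equation}
in which $\pi_\nu$, $m_\nu$ and $g_\nu$ are deterministic. Each $g_\nu$ is a tame function of the form $\Ll^jf^{(\ell)}/F_\ell$. In particular,
\begin{align}
\Eeq&\le\sum_\nu\pi_\nu\|e(g_\nu)\|_n,\label{eq:req}\\
\Einv&\le\sum_\nu\pi_\nu\langle L^{m_\nu}1_n,|e(g_\nu)|\rangle_n+\Xi,\qquad 
\Xi=\Big|\frac1n\sum_i\theta^\top f^{(M)}(x_i)-\int\theta^\top f^{(M)}dP\Big|.\label{eq:rinv}
\end{align}

\subsection{Bounds in expectation}

Let $g\in L^2(P)$. In the next two displays, functions are evaluated at $x_1$. By (N) and \eqref{eq:xi},
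\[
\EE\big[|\eta_1|^2\mid x_1,D_1\big]=\ind_{\{D_1>0\}}\big(T|u|^2-|Tu|^2\big)+(\sqrt{D_1}-\sqrt\delta)^2|Tu|^2 .
\]
Since $\delta T|u|^2=R|g|^2$ and $\delta|u|^2\le|g|^2$, Lemma~\ref{lem:bin} gives, for $\gamma\in\{0,1/2\}$,
\begin{equation}\label{eq:cond}
\begin{aligned}
\EE\big[\varphi(D_1)^{-\gamma}|\zeta_1|^2\mid x_1\big]&\le2\varphi(\delta)^{1-\gamma}|g|^2,\\
\EE\big[\varphi(D_1)^{-\gamma}|\eta_1|^2\mid x_1\big]&\le2\varphi(\delta)^{1-\gamma}R|g|^2 .
\end{aligned}
\end{equation}
Now let $g$ be tame, and integrate using Lemma~\ref{lem:tame}(a). For $Y\in\{\zeta,\eta\}$ we get
\begin{equation}\label{eq:two}
\EE|Y_1|^2\le2\eps_2^2,\qquad \EE\big[\varphi(D_1)^{-1/2}|Y_1|^2\big]\le2\eps_1 .
\end{equation}
By \eqref{eq:split} and exchangeability of the nodes, $(\EE\|e(g)\|_n^2)^{1/2}\le2\sqrt2\,\eps_2$. Minkowski's inequality in \eqref{eq:req} proves the equivariant bound.

For the invariant bound, apply Lemma~\ref{lem:tame}(a) to the finite graph, on which $L^m1_n$ is tame. For every realization and every $m\ge0$,
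\[
\sum_i(L^m1_n)_i^2\,\varphi(D_i)^{1/2}\le\sum_i\varphi(D_i)^{1/2}.
\]
Lemma~\ref{lem:bin} and Jensen's inequality, conditionally on $x_1$, give $\EE\varphi(D_1)^{1/2}\le\sqrt2\,\eps_1$. By Cauchy--Schwarz and \eqref{eq:two}, for $Y\in\{\zeta,\eta\}$,
\begin{equation}\label{eq:cs}
\EE\langle L^m1_n,|Y|\rangle_n\le\big(\EE\varphi(D_1)^{1/2}\big)^{1/2}\Big(\EE\big[\varphi(D_1)^{-1/2}|Y_1|^2\big]\Big)^{1/2}\le2^{3/4}\eps_1 .
\end{equation}
Since $|e(g)|\le L|\zeta|+|\eta|$ and $L$ is symmetric, each inner product in \eqref{eq:rinv} has mean at most $2^{7/4}\eps_1\le4\eps_1$. Finally $\EE\,\Xi\le\|\theta\|\|f^{(M)}\|_2/\sqrt n\le C_2/\sqrt n$. This proves (i).

\subsection{Deviations}

Put $\delta_*=N\alpha_nc_{\min}$ and $p_*=\alpha_nc_{\max}$. From $1\le\sqrt{\delta/\delta_*}$ and \eqref{eq:ops} we get $\Ll^k1\le\sqrt{\delta/\delta_*}\le\sqrt\kappa$. So tame functions are bounded by $\sqrt\kappa$, and $C_3\le\sqrt\kappa\,C_2$. We claim that for every tame $g$ and $t\ge0$,
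\begin{equation}\label{eq:tail}
\PP\Big(\|e(g)\|_n^2>C\big(\eps_2^2+\kappa t/n\big)\Big)\le Ce^{-t}.
\end{equation}

\paragraph{Truncation.}
Split $g=g'+g''$ by Lemma~\ref{lem:tame}(b), with $r=\max(1,\delta_*)$. Both $|g''|^2$ and $|\Ll g''|^2$ are bounded by $\kappa$, and their integrals are at most $P(\delta<r)=P(\delta<1)\le\eps_2^2$. As $\|e(g'')\|_n\le\|Sg''\|_n+\|S\Ll g''\|_n$, inequality (T2) proves \eqref{eq:tail} for $g''$.

From now on $u,\zeta,\eta$ are those of $g'$. With $U=r^{-1/2}$ we have
\begin{equation}\label{eq:U}
|u|\le U\le1,\qquad U^2p_*\le\kappa/N .
\end{equation}
Write $s_i^2=T|u|^2(x_i)$, so that $|Tu(x_i)|\le s_i\le U$.

\paragraph{A single node.}
Fix $i$; sums over $j$ exclude $i$. Let $v_i=\sum_jp_{ij}|u(x_j)|^2$. Consider the inequalities
\begin{align*}
\Big|\sum\nolimits_j(a_{ij}-p_{ij})u(x_j)\Big|&\le\sqrt{2v_i\tau}+U\tau,\\
\Big|\sum\nolimits_jp_{ij}u(x_j)-\delta_iTu(x_i)\Big|&\le\sqrt{2p_*\delta_is_i^2\tau'}+2Up_*\tau',\\
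v_i&\le2\delta_is_i^2+U^2p_*\tau',
\end{align*}
together with their analogues in which $u$, $U$ and $s_i$ are replaced by $1$. Let $\tau_i,\tau_i'\ge0$ be the smallest values of $\tau,\tau'$ for which all six hold. Given $X$, the variable $\tau_i$ depends only on the edges at $i$. Applying (T1) given $X$, and then (T1) and (T2) given $x_i$, we find
\begin{equation}\label{eq:tau}
\PP(\tau_i>t\mid X)\le4e^{-t},\qquad \PP(\tau'_i>t)\le6e^{-t}.
\end{equation}
With $\omega=\tau_i+p_*\tau_i'$, the six inequalities imply
\[
\Big|\sum\nolimits_ja_{ij}u(x_j)-\delta_iTu(x_i)\Big|\lesssim s_i\sqrt{\delta_i\omega}+U\omega,\qquad |D_i-\delta_i|\lesssim\sqrt{\delta_i\omega}+\omega .
\]
The quantity $(\sqrt{D_i}-\sqrt{\delta_i})^2$ is at most $(D_i-\delta_i)^2/\delta_i$ and at most $|D_i-\delta_i|$. Using the first bound if $\omega\le\delta_i$ and the second otherwise, we see that it is $\lesssim\omega$. Thus $|\zeta_i|^2\lesssim|u(x_i)|^2\omega$.

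Choose a universal $c\in(0,1]$ such that $\omega\le c\delta_i$ forces $D_i\ge\delta_i/2$. If $\omega\le c\delta_i$, then
\[
\eta_i=\frac{\sum_ja_{ij}u(x_j)-\delta_iTu(x_i)}{\sqrt{D_i}}+\sqrt{\frac{\delta_i}{D_i}}\,(\sqrt{\delta_i}-\sqrt{D_i})\,Tu(x_i)
\]
gives $|\eta_i|^2\lesssim s_i^2\omega+U^2\omega^2/\delta_i$. If $\omega>c\delta_i$, then $|\eta_i|\le U(\sqrt{D_i}+\sqrt{\delta_i})\lesssim U\sqrt\omega$. In both cases $|\zeta_i|^2+|\eta_i|^2\lesssim G_i(\omega)$, where
\[
G_i(y)=\big(s_i^2+|u(x_i)|^2\big)y+U^2y\min(1,y/\delta_i).
\]
This function is nondecreasing, with $G_i(2y)\le4G_i(y)$ and $G_i(y)\le3U^2y$. By \eqref{eq:U},
\begin{equation}\label{eq:row}
|\zeta_i|^2+|\eta_i|^2\lesssim G_i(\tau_i)+\kappa\tau_i'/N .
\end{equation}

\paragraph{Summing over the nodes.}
By Jensen's inequality and \eqref{eq:tau}, $\EE\exp(\frac1{2n}\sum_i\tau_i')\le C$. Hence $n^{-1}\sum_i\tau_i'\le2t$ outside an event of probability $Ce^{-t}$.

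For the other term let $\Lambda=T|u|^2+|u|^2+\varphi(\delta)\le3$. We have $G_i(y)\le\Lambda(x_i)(y+y^2)$ and $G_i(y)\le3y$. From $e^z\le1+ze^z$ and \eqref{eq:tau},
\[
\EE\big[e^{G_i(\tau_i)/6}\mid X\big]\le1+\Lambda(x_i)\,\EE\big[(\tau_i+\tau_i^2)e^{\tau_i/2}\mid X\big]\le e^{C\Lambda(x_i)} .
\]
Given $X$, each edge affects at most two of the variables $G_i(\tau_i)$. So (T3) yields
\[
\EE\Big[\exp\Big(\tfrac1{12}\sum\nolimits_iG_i(\tau_i)\Big)\Bigm|X\Big]\le\exp\Big(C\sum\nolimits_i\Lambda(x_i)\Big),
\]
and $\sum_iG_i(\tau_i)\lesssim\sum_i\Lambda(x_i)+t$ with probability at least $1-e^{-t}$. Considering $\delta\ge1$ and $\delta<1$ separately shows that $\Lambda\le\varphi(\delta)(R|g'|^2+|g'|^2+3)$. Therefore $\int\Lambda\,dP\le5\eps_2^2$ by Lemma~\ref{lem:tame}(a), and (T2) gives $\sum_i\Lambda(x_i)\le10n\eps_2^2+3t$ with probability at least $1-e^{-t}$. Together with \eqref{eq:split}, \eqref{eq:row} and $\kappa\ge1$, this proves \eqref{eq:tail} for $g'$, and so for $g$.

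\paragraph{Final bound.}
Integrating \eqref{eq:tail} gives $(\EE\|e(g)\|_n^q)^{1/q}\lesssim\eps_2+\sqrt{\kappa q/n}$ for all $q\ge1$. By \eqref{eq:req} and Minkowski's inequality, $\Eeq$ obeys the same bound multiplied by $C_1$. Markov's inequality with $q=t+1$ then gives $\PP(\Eeq>R_n)\le e^{-t-1}$. Lastly $\Einv\le\Eeq+\Xi$. By (T1) at level $t+2$ and the trivial bound $\Xi\le2C_3$, we have $\Xi\lesssim C_3\sqrt{t/n}$ outside an event of probability $2e^{-t-2}$. The two failure probabilities add up to less than $e^{-t}$. \qed

\section{Trained networks: proof of Proposition~\ref{prop:unif}}\label{app:unif}

Let $h_k^{(\ell)}$ and $\beta_\ell$ be the bounds on $\|B_k^{(\ell)}\|$ and $|b^{(\ell)}|$, and discard the blocks whose bound is zero. The hidden parameters $w$ then range over the unit ball of the norm $\|w\|_*=\max_{k,\ell}\max(\|B_k^{(\ell)}\|/h_k^{(\ell)},|b^{(\ell)}|/\beta_\ell)$. Define $V_0=\|f\|_\infty$ and $V_{\ell+1}=\sum_kh_k^{(\ell)}\Ll^kV_\ell+\beta_\ell$. By induction, $V_\ell$ is $F_\ell$-tame and
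\[
|f_w^{(\ell)}|\le V_\ell,\qquad |f_w^{(\ell)}-f_{w'}^{(\ell)}|\le\ell\,\|w-w'\|_*V_\ell .
\]
Deriving \eqref{eq:unroll} with the upper bounds in place of the norms makes $\pi_\nu$ and $m_\nu$ independent of the network. Each $g_\nu$ becomes a family $g_w=\Ll^jf_w^{(\ell)}/F_\ell$. It satisfies $|g_w|\le V$ and $|g_w-g_{w'}|\le M\|w-w'\|_*V$, where $V=\Ll^jV_\ell/F_\ell$ is tame.

Let $\zeta_i^*,\eta_i^*,\xi_i^*$ be the suprema over $w$ of $|\zeta_i|,|\eta_i|,|\xi_i|$ for this family. Then $\sup_w|e(g_w)|\le L\zeta^*+\eta^*$. With functions evaluated at $x_1$,
\[
\zeta_1^*\le|\sqrt{D_1}-\sqrt\delta|\,V/\sqrt\delta,\qquad \eta_1^*\le\xi_1^*+|\sqrt{D_1}-\sqrt\delta|\,\big(T(V^2/\delta)\big)^{1/2}.
\]
By (N) and Lemma~\ref{lem:max},
\[
\EE[(\xi_1^*)^2\mid x_1,D_1]\lesssim Q\log(2M)\,\ind_{\{D_1>0\}}\,T(V^2/\delta).
\]
By Lemma~\ref{lem:bin}, the bounds \eqref{eq:cond} therefore hold for $\zeta^*,\eta^*$, with $V$ in place of $|g|$ and an extra factor $CQ\log(2M)$. So \eqref{eq:two} holds with this factor, and \eqref{eq:cs} with its square root. Lemma~\ref{lem:max} applied to $f_w^{(M)}$ gives $\EE\sup_\Theta\Xi\lesssim\sqrt{Q\log(2M)}\,C_2n^{-1/2}$. Take suprema in \eqref{eq:req} and \eqref{eq:rinv}, and use $n^{-1/2}\le\eps_1$. \qed

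\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $I_0=[0,1]$, $I_k=(2^{k-1},2^k]$ for $k\ge1$, and $\mu_k=\mu(I_k)$. Call $k$ \emph{large} if $N\mu_k\ge2^{k+1}$. We build a block model with $\alpha_n=1$ and no edges between blocks. Each large $k$ gets a block of mass $\mu_k/2$ and edge probability $2^{k+1}/(N\mu_k)$, on which $\delta=2^k$. The remaining mass, at least $1/2$, forms a complete block, on which $\delta\ge N/2$. The law of $\delta$ is obtained from $\mu$ by moving mass upwards, so it dominates $\mu$. Append an independent uniform sign to the latent variable, and let $f$ be this sign. Then $\Ll f=0$, so
\[
\EE\,\Eeq^2=\EE(LZ)_1^2,\qquad \EE\,\Einv=\EE|(LZ)_1| .
\]

Put $J_\gamma=\sum_ja_{1j}D_1^{-1}D_j^{-\gamma}$. Given $A$ and the blocks of all nodes, $(LZ)_1$ is a Rademacher sum of variance $J_1$. By (T4) its mean absolute value is at least $\sqrt{J_1/2}$, which is at least $J_{1/2}/\sqrt2$ by Cauchy--Schwarz. Suppose that node $1$ lies in the block of a large $k$. Given also $a_{1j}=1$, both $D_1$ and $D_j$ have mean at most $1+2^k\le2^{k+1}$. The map $(y,z)\mapsto y^{-1}z^{-\gamma}$ is convex, so
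\[
\EE[J_\gamma\mid\text{node $1$ is in block }k]\ge2^k(2^{k+1})^{-1-\gamma}.
\]
It follows that
\[
\EE\,\Eeq^2\ge\frac18\sum_{k\text{ large}}\mu_k2^{-k},\qquad \EE\,\Einv\ge\frac18\sum_{k\text{ large}}\mu_k2^{-k/2}.
\]
Since $\varphi\le2^{1-k}$ on $I_k$, the same sums over all $k$ are at least $\eps_2(\mu)^2/2$ and $\eps_1(\mu)/\sqrt2$. An omitted index with $\mu_k>0$ has $2^k\le N$ and $\mu_k<2^{k+1}/N$. The omitted terms thus add up to at most $2(1+\log_2N)/N$ and $7/\sqrt N$ respectively. \qed

\subsection{Proof of Proposition~\ref{prop:dev}}

Take $\Xx=\{0,1\}$, $P(\{0\})=1/\kappa$, $W(x,y)=\ind_{\{x\ne y\}}$, $\alpha_n=1$ and $f(x)=x$. Then $c_{\max}=1$, $c_{\min}=1/\kappa$, $\Ll f(0)=\sqrt{\kappa-1}$ and $\Ll f(1)=0$. Let $J$ be the number of nodes of type $0$. If $J\ge1$, then $LZ$ equals $\sqrt{(n-J)/J}$ at these nodes and $0$ elsewhere, so
\[
\Eeq=\big|\sqrt{(\kappa-1)J/n}-\sqrt{1-J/n}\big| .
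\]
Let $s=\frac13\sqrt{\kappa t/n}$. Then $s\le1/2$ and $s^2n/\kappa=t/9\ge3$. By (T5), $J\ge(1+s)n/\kappa$ with probability at least $e^{-t}$. On this event $\Eeq\ge\sqrt{1-1/\kappa}\,(\sqrt{1+s}-1)\ge s/4$. \qed

\section{The criterion: proof of Theorem~\ref{thm:crit}}\label{app:crit}

We drop the index $n$. For $r>0$ let $\chi=\ind_{\{\delta<r\}}$ and $\sigma=\|\Ll\chi\|_2$. For a random matrix $Y$, write $[Y]=(\EE\|Y\|_n^2)^{1/2}$. Clearly (a) implies (b).

\paragraph{(c) implies (a).}
By \eqref{eq:req}, it suffices to show that $[e(g)]\to0$ uniformly over tame $g$. Split $g=g'+g''$ by Lemma~\ref{lem:tame}(b). Both $|g'|^2$ and $R|g'|^2$ are at most $\delta/r$, so \eqref{eq:split} and \eqref{eq:cond} give $[e(g')]\le3r^{-1/2}$.

Next, $|g''|\le\chi+v$ with $v=\sum_{k\ge1}c_k\Ll^k\chi$, and $\|v\|_2\le\sigma$. From $|e(g'')|\le LS|g''|+S\Ll|g''|$ we get $[e(g'')]\le[LS\chi]+3\sigma$. Now $0\le(LS\chi)_1\le D_1^{-1/2}\sum_ja_{1j}\chi(x_j)$. By (N), given $x_1$ and $D_1$, the last sum is binomial with parameters $D_1$ and $T\chi(x_1)$. As $\PP(D_1>0\mid x_1)\le\min(1,\delta_1)\le\sqrt{\delta_1}$,
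\[
[LS\chi]^2\le\int\big(\sqrt\delta\,T\chi+\delta(T\chi)^2\big)dP\le\sqrt r\,\sigma+r\sigma^2,
\]
where we used $\sqrt\delta\,T\chi=\Ll(\sqrt\delta\chi)\le\sqrt r\,\Ll\chi$. Altogether,
\[
[e(g)]\le3r^{-1/2}+3\sigma+(\sqrt r\,\sigma+r\sigma^2)^{1/2}.
\]
Let $n\to\infty$, and then $r\to\infty$.

\paragraph{(b) implies (c).}
For the nonnegative input $f=\chi$, the network $\Phi^0$ has $\Eeq=\|e(\chi)\|_n$. So $[e(\chi)]\to0$. Put $r'=2e^{2r}\ge r$ and assume $N\ge2r'$. When $\delta_1<r'$,
\begin{equation}\label{eq:iso}
\PP(D_1=0\mid x_1)=(1-\delta_1/N)^N\ge e^{-2\delta_1}.
\end{equation}
If node $1$ is isolated, then $e(\chi)_1=-\Ll\chi(x_1)$. Hence $\|\ind_{\{\delta<r'\}}\Ll\chi\|_2\le e^{r'}[e(\chi)]$.

It remains to bound $h=\ind_{\{\delta\ge r'\}}\Ll\chi\ge0$. Define $\lambda=1$ on $\{\delta=0\}$, and elsewhere
\[
\lambda(x_1)=1-\frac{\EE[\sqrt{D_1}\mid x_1]}{\sqrt{\delta_1}}=\frac{\EE[(\sqrt{D_1}-\sqrt{\delta_1})^2\mid x_1]}{2\delta_1}.
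\]
On $\{\delta<r\}$, \eqref{eq:iso} gives $\lambda\ge e^{-2r}/2=1/r'$. On $\{\delta\ge r'\}$, Lemma~\ref{lem:bin} gives $\lambda\le1/(2r')$. Consider the test vector $y_i=\sqrt{D_i/\delta_i}\,h(x_i)$, for which $[y]=\|h\|_2$. We have $(Ly)_1=D_1^{-1/2}\sum_ja_{1j}h(x_j)/\sqrt{\delta_j}$, so by (N),
\[
\EE[(Ly)_1\mid x_1]=\big((1-\lambda)\Ll h\big)(x_1),\qquad \EE[y_1\mid x_1]=\big((1-\lambda)h\big)(x_1).
\]
Since $L$ is symmetric and $\int\chi\,\Ll h\,dP=\int h\,\Ll\chi\,dP=\|h\|_2^2$,
\[
-\EE\langle e(\chi),y\rangle_n=\int\lambda\chi\,\Ll h\,dP-\int\lambda h\,\Ll\chi\,dP\ge\Big(\frac1{r'}-\frac1{2r'}\Big)\|h\|_2^2 .
\]
Cauchy--Schwarz now gives $\|h\|_2\le2r'[e(\chi)]$. Therefore $\sigma\le(e^{r'}+2r')[e(\chi)]\to0$. \qed

\section{Technical lemmas}\label{app:tech}

The first lemma uses only positivity and \eqref{eq:ops}. It is therefore valid when $\delta$ is any positive multiple of the degree function, in particular on a finite graph with $\delta(i)=D_i$.

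\begin{lemma}[Tame functions]\label{lem:tame}
Let $|g|\le\sum_kc_k\Ll^k1$, with $c_k\ge0$ and $\sum_kc_k\le1$.
\begin{enumerate}
\item[(a)] For every continuous nonincreasing $\psi:[0,\infty)\to[0,\infty)$ and $h\in\{|g|^2,R|g|^2\}$,
\[
\int h\,\psi(\delta)\,dP\le\int\psi(\delta)\,dP .
\]
\item[(b)] For every $r>0$, we can write $g=g'+g''$ with $g',g''$ tame, $|g'|\le\sqrt{\delta/r}$ and $|g''|\le\sum_kc_k\Ll^k\ind_{\{\delta<r\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $r>0$ we have $1\le\delta/r+(1-\delta/r)_+$. As $R\delta=\delta$, this gives $R^k1\le\delta/r+R^k(1-\delta/r)_+$. Since $R$ does not increase integrals of nonnegative functions,
\[
\int_{\{\delta<r\}}R^k1\,dP\le\int_{\{\delta<r\}}\frac\delta r\,dP+\int\Big(1-\frac\delta r\Big)_+dP=P(\delta<r).
\]
Iterating \eqref{eq:ops} gives $(\Ll^k1)^2\le R^k1$. By Cauchy--Schwarz, $|g|^2\le\sum_kc_kR^k1$, and then $R|g|^2\le\sum_kc_kR^{k+1}1$. So $\int_{\{\delta<r\}}h\,dP\le P(\delta<r)$ for both choices of $h$ and all $r\in[0,\infty]$. To conclude, write $\psi(\delta)=\int_0^\infty\ind_{\{\psi(\delta)>s\}}ds$, where each level set has the form $\{\delta<r\}$.

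(b) Let $g'(x)$ be the projection of $g(x)$ on the centered ball of radius $\sqrt{\delta(x)/r}$. Then $|g'|\le|g|$ and $|g''|=(|g|-\sqrt{\delta/r})_+\le|g|$. From $1\le\sqrt{\delta/r}+\ind_{\{\delta<r\}}$ we get $\Ll^k1\le\sqrt{\delta/r}+\Ll^k\ind_{\{\delta<r\}}$, which gives the bound on $g''$.
\end{proof}

\begin{lemma}[Binomial moments]\label{lem:bin}
Let $D$ be binomial with $N$ trials and mean $\delta\ge0$. Then $\EE(\sqrt D-\sqrt\delta)^2\le1$, and for $\gamma\in\{0,1/2,1\}$,
\[
\EE\big[\varphi(D)^{-\gamma}\ind_{\{D>0\}}\big]\le\delta\varphi(\delta)^{1-\gamma},\qquad 
\EE\big[\varphi(D)^{-\gamma}(\sqrt D-\sqrt\delta)^2\big]\le2\delta\varphi(\delta)^{1-\gamma}.
\]
Moreover $\varphi(\delta)/2\le\EE(1+D)^{-1}\le\varphi(\delta)$ and $\EE\varphi(D)\le2\varphi(\delta)$.
\end{lemma}

\begin{proof}
Assume $\delta>0$, and note that $\delta\varphi(\delta)=\min(1,\delta)$ and $\mathrm{Var}\,D\le\delta$. We have $\PP(D>0)\le\min(1,\delta)$. Also $(\sqrt D-\sqrt\delta)^2$ is at most $(D-\delta)^2/\delta$ and at most $D+\delta$, so its mean is at most $\min(1,2\delta)$. This settles $\gamma=0$. For $\gamma=1$ the first mean equals $\delta$, and the second is at most $\delta\,\PP(D=0)+\EE(D-\delta)^2\le2\delta$. Cauchy--Schwarz gives $\gamma=1/2$.

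With $p=\delta/N$, we have $\EE(1+D)^{-1}=(1-(1-p)^{N+1})/((N+1)p)\le\min(1,1/\delta)$. By Jensen's inequality this mean is at least $(1+\delta)^{-1}$. The remaining claims follow from $\varphi(s)\le2/(1+s)$.
\end{proof}

The last lemma is a standard application of chaining.

\begin{lemma}[Parametric families]\label{lem:max}
Let $y_1,\dots,y_m$ be i.i.d. Let $(v_w)$ be vector-valued functions indexed by the unit ball of a normed space of dimension at most $Q$, with $|v_w|\le V$ and $|v_w-v_{w'}|\le M\|w-w'\|_*V$, where $M,Q\ge1$. Then
\[
\EE\sup_w\Big|\frac1{\sqrt m}\sum_j\big(v_w(y_j)-\EE v_w(y_1)\big)\Big|^2\lesssim Q\log(2M)\,\EE V(y_1)^2 .
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $4\,\EE\sup_wY_w^2$, where $Y_w=|m^{-1/2}\sum_j\epsilon_jv_w(y_j)|$ with independent uniform signs $\epsilon_j$. Condition on the $y_j$ and let $\bar V^2=m^{-1}\sum_jV(y_j)^2$. By (T4), $\|Y_w\|_{\psi_2}\lesssim\bar V$ and $\|Y_w-Y_{w'}\|_{\psi_2}\lesssim\bar V\min(2,M\|w-w'\|_*)$. For the metric $\min(2,M\|w-w'\|_*)$, the covering number of the ball at scale $s$ is at most $(1+2M/s)^Q$. Since $\int_0^2\sqrt{Q\log(1+2M/s)}\,ds\lesssim\sqrt{Q\log(2M)}$, the claim follows from (T6).
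\end{proof}

\section{Third-party results}\label{app:third}

\begin{itemize}
\item[(T1)] \emph{Bernstein's inequality for vectors} \cite{Pinelis}. Let $Y_j$ be independent centered vectors in a Euclidean space, with $|Y_j|\le a$ and $\sum_j\EE|Y_j|^2\le v$. Then $\PP(|\sum_jY_j|>\sqrt{2vt}+at)\le2e^{-t}$ for $t\ge0$.

\item[(T2)] \emph{Chernoff's bound.} If $Y_j\in[0,a]$ are independent, then $\PP(\sum_jY_j>2\sum_j\EE Y_j+at)\le e^{-t}$. Indeed, $\EE e^{Y_j/a}\le1+2\EE Y_j/a$.

\item[(T3)] \emph{Finner's inequality} \cite{Finner}. Let $Y_1,\dots,Y_n\ge0$ be functions of finitely many independent variables, each of which affects at most two of the $Y_i$. Then $\EE\prod_iY_i\le\prod_i(\EE Y_i^2)^{1/2}$.

\item[(T4)] \emph{Khintchine--Kahane inequalities.} For independent uniform signs $\epsilon_j$ and Euclidean vectors $z_j$, the variable $|\sum_j\epsilon_jz_j|$ has sub-Gaussian norm $\|\cdot\|_{\psi_2}\lesssim(\sum_j|z_j|^2)^{1/2}$. For real $z_j$, its mean is at least $(\frac12\sum_jz_j^2)^{1/2}$ \cite{Szarek}.

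\item[(T5)] \emph{Reverse Chernoff bound} \cite{KY}. Let $J$ be binomial with parameters $n$ and $p\le1/2$. If $0<s\le1/2$ and $s^2np\ge3$, then $\PP(J\ge(1+s)np)\ge e^{-9s^2np}$.

\item[(T6)] \emph{Dudley's inequality} \cite[Theorem 8.1.6]{Ver}, in integrated form. Let $(Y_w)$ be a separable process with $\|Y_w-Y_{w'}\|_{\psi_2}\le K\,\mathrm{dist}(w,w')$, on a metric space of diameter at most $2$ with covering numbers $\mathcal N(s)$. Then $(\EE\sup_{w,w'}|Y_w-Y_{w'}|^2)^{1/2}\lesssim K\big(1+\int_0^2\sqrt{\log\mathcal N(s)}\,ds\big)$.
\end{itemize}

\end{document}
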